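# The Sample Complexity of Multicalibrating Spectral Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multicalibrated forecast is correct conditional on its own value and on membership in any group from a given family. For means, the sample complexity is known to be about $\varepsilon^{-3}$. However, conditional value-at-risk (CVaR) and other spectral risk measures are not elicitable, and even their true conditional values can be miscalibrated. The usual remedy calibrates the risk jointly with its quantiles. This costs a factor $1/\varepsilon$ per quantile and does not directly apply to continuous spectra. We determine the cost of calibrating the risk itself. With $k$ tail levels and $\beta$-Hölder conditional distribution functions, the minimax sample complexity is $\Theta(\varepsilon^{-3-k/(1+\beta)})$, with no logarithmic gap. For CVaR with bounded densities, this is $\varepsilon^{-7/2}$. For unrestricted distributions, we characterize the logarithm of the sample complexity for every bounded spectrum, up to a logarithmic factor. Polynomially many samples suffice if and only if the risk is a finite mixture of CVaRs. Smooth spectra such as the Gini spectrum require $\exp(\widetilde\Theta(\varepsilon^{-1/3}))$ samples.

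## 1 INTRODUCTION

Multicalibration asks that a forecast be accurate on each of its level sets, within each of many overlapping subpopulations (Hébert-Johnson et al., 2018). In insurance, lending, and medicine, the quantity to forecast is often a tail risk. If a group of policyholders all receive the risk forecast $v$, we would like their losses to have risk $v$.

Pooling is the obstacle. Suppose one type of individual has loss $1/2$ surely, and another has loss $1$ with probability $1/4$ and $0$ otherwise. For each type, the worst half of outcomes averages $1/2$. For their equal mixture, it averages $5/8$. Noarov and Roth (2023) show that this failure is characteristic of non-elicitable properties, and they restore calibration for CVaR by also calibrating a quantile. To our knowledge, two questions have remained open. How many samples are needed when only the risk must be calibrated? And which spectral risk measures can be multicalibrated at polynomial cost?

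We answer both. Our algorithms calibrate a pseudo-outcome whose mean upper bounds the risk, and they resolve its nuisance parameters only until that bound is nearly tight. For CVaR with bounded densities, a quantile grid of spacing $\sqrt\varepsilon$ suffices, which improves the joint rate $\varepsilon^{-4}$ to $\varepsilon^{-7/2}$. Our lower bounds show that every multicalibrated forecast must encode this much information, whatever auxiliary quantities it reports.

## 2 PROBLEM SETUP

We observe $n$ independent copies of $(X,Y)\in\mathcal X\times[0,1]$. We are given a finite family $\mathcal G$ of groups $g:\mathcal X\to\{0,1\}$ that includes $g\equiv1$. A forecaster is a possibly randomized map from $\mathcal X$ to a finite subset of $\mathbb R$. Its output $V$ is independent of $Y$ given $X$. Let $P_{v,g}$ be the law of $Y$ given $V=v$ and $g(X)=1$, and let $P_v=P_{v,1}$.

**Definition 1 (Multicalibration Error).** For a functional $R$ of distributions,
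$$\operatorname{Err}(V)=\max_{g\in\mathcal G}\sum_v \mathbb P(V=v,\,g(X)=1)\,\bigl|R(P_{v,g})-v\bigr|.$$

**Assumption 1 (Regularity of Order $\beta\in[0,1]$).** The distribution functions $F_x$ of $Y\mid X=x$ satisfy $|F_x(y)-F_x(y')|\le3|y-y'|^\beta$ for all $x$ and all real $y\ne y'$.

The assumption is vacuous for $\beta=0$ and bounds the density for $\beta=1$. Any larger constant can replace $3$. We let $n_\beta(\varepsilon,N)$ be the least $n\ge1$ with the following property: for every $\mathcal X$ and every $\mathcal G$ with $|\mathcal G|\le N$, some learner attains $\mathbb E\operatorname{Err}(V)\le\varepsilon$ under all distributions satisfying Assumption 1.

**Remark 1.** A forecaster could instead report a label $c$ from a finite set together with a value $v_c$, and be evaluated conditional on $c$. This is equivalent to our model, since an arbitrarily small perturbation makes the values $v_c$ distinct. We therefore describe algorithms using labels, and our lower bounds cover forecasters that report auxiliary information.

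**Notation.** We write $S_P(z)=P(Y>z)$ and $\mathbb I_v=\mathbb I[V=v]$, and use $\widehat{\mathbb E}$ for the empirical expectation. For a finite-valued variable $c$, the average risk of its cells is $\Phi(c)=\mathbb E[R(P_{Y\mid c})]$, and $\widehat\Phi$ is the empirical version. The symbols $\lesssim$ and $\asymp$ hide constants depending only on the risk measure and $\beta$. Throughout, $p=1+\beta$ and $\varepsilon\le1/2$.

## 3 SPECTRAL RISK MEASURES

**Definition 2 (Spectral Risk).** Let $\varphi:[0,1]\to[0,1]$ be concave and nondecreasing, with $\varphi(0)=0$, $\varphi(1)=1$, and $L=\varphi'(0)<\infty$. Its spectral risk measure is
$$R(P)=\int_0^1\varphi(S_P(z))\,dz.$$

These are the mixtures of CVaRs with bounded spectrum $\varphi'$ (Kusuoka, 2001; Acerbi, 2002). We take $\varphi'$ to be the right derivative, or the left derivative at $1$.

**Definition 3 (Effective Number of Pieces).** $K(\varepsilon)$ is the least integer $m\ge1$ such that the linear interpolant of $\varphi$ on some partition of $[0,1]$ into at most $m$ intervals has uniform error at most $m\varepsilon$.

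Note that the permitted error grows with $m$. The function $K$ is nonincreasing, and $K(\varepsilon)\le rK(r\varepsilon)$ for every integer $r\ge1$.

### 3.1 Example 1: Conditional Value-at-Risk

For $\varphi(s)=\min(s/\alpha,1)$, the risk is the average of the worst $\alpha$-fraction of outcomes.

### 3.2 Example 2: Finite Mixtures

We say that $R$ has *$k$ tail levels* if $\varphi$ is piecewise linear with $k$ kinks:
$$\varphi(s)=\lambda_0s+\sum_{j=1}^k\lambda_j\min(s,\alpha_j),\qquad 1>\alpha_1>\dots>\alpha_k>0,$$
where $\lambda_0\ge0$ and $\lambda_1,\dots,\lambda_k>0$. Then $\sum_{j=0}^k\lambda_j=L$. The mean has $k=0$, and CVaR with $\alpha<1$ has $k=1$.

### 3.3 Example 3: Smooth Spectra

The Gini choice $\varphi(s)=2s-s^2$ gives the expected maximum of two independent copies of $Y$. Another standard choice is the exponential spectrum, $\varphi(s)\propto1-e^{-\lambda s}$. Both have $K(\varepsilon)\asymp\varepsilon^{-1/3}$, the largest possible order (Appendix B.1).

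## 4 RELATED LITERATURE

**Multicalibration of elicitable properties.** Collina et al. (2026) establish the rate $\widetilde\Theta(\varepsilon^{-3})$ for means and extend it to regular elicitable properties. Noarov and Roth (2026) attain the rate for means with deterministic predictors. Our Algorithm 1 uses the online minimax method of Gupta et al. (2022) and Lee et al. (2022). Our Theorem 2 follows the plan of Collina et al., in which signed groups on dyadic blocks force a calibrated forecast to reveal hidden bits. The new step is to recover the quantiles from a forecast that is never asked to calibrate them.

**Non-elicitable properties.** A risk with $k$ tail levels is elicitable together with $k$ quantiles (Fissler and Ziegel, 2016; see also Frongillo and Kash, 2021). Jung et al. (2021) calibrate moments jointly with means, and Noarov and Roth (2023) calibrate Bayes risks jointly with their minimizers. The closest work is Lu et al. (2026), who study the sample complexity of joint calibration. Resolving all $k+1$ coordinates to accuracy $\varepsilon$ leads to the rate $\varepsilon^{-(k+3)}$. We show that this rate is suboptimal for the risk itself whenever $k,\beta>0$. In particular, lower bounds for the joint task do not transfer to ours.

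**Pseudo-outcomes and boosting.** The variational formula for CVaR is due to Rockafellar and Uryasev (2000). Kallus and Oprescu (2023) use it as a regression pseudo-outcome whose bias is quadratic in the quantile error. We use that second-order property to set our grid. Algorithm 2 combines level-set boosting (Globus-Harris et al., 2023) with the splitting and merging of branching programs (Mansour and McAllester, 2002; Gopalan et al., 2022).

## 5 CALIBRATING RISK THROUGH PSEUDO-OUTCOMES

**Definition 4 (Pseudo-Outcomes).** For a risk with $k$ tail levels and $a\in[0,1]^k$, let
$$\ell_j(a_j,y)=\alpha_ja_j+(y-a_j)_+,\qquad \psi_a(y)=\lambda_0y+\sum_{j=1}^k\lambda_j\ell_j(a_j,y).$$
For a general spectral risk and a law $Q$, let
$$\psi_Q(y)=R(Q)+\int_0^1\varphi'(S_Q(z))\,\bigl(\mathbb I[y>z]-S_Q(z)\bigr)\,dz.$$

Both take values in $[0,L]$. The identity $\mathbb E_P\ell_j(a_j,Y)=\alpha_ja_j+\int_{a_j}^1S_P$ and the concavity of $\varphi$ give, respectively,
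$$R(P)=\min_a\mathbb E_P\psi_a(Y),\qquad R(P)=\mathbb E_P\psi_P(Y)\le\mathbb E_P\psi_Q(Y).\tag{1}$$
It therefore suffices to calibrate the mean of a pseudo-outcome while keeping the slack in (1) small within every group.

### 5.1 The Algorithm for Finite Mixtures

Let $h=1/\lceil\varepsilon^{-1/p}\rceil$. Let $\mathcal V$ be the equally spaced grid of $\Gamma=\lceil L/\varepsilon\rceil+1$ points on $[0,L]$. The cells are the pairs $c=(a,v)$ in $\mathcal C=\{0,h,\dots,1\}^k\times\mathcal V$. Each cell has $2k+2$ residuals with values in $[-1,1]$:
$$r_c^{0,\pm}(y)=\pm\frac{\psi_a(y)-v}{L},\qquad r_c^{j,\pm}(y)=\frac{\ell_j(a_j,y)-\ell_j(a_j\pm h,y)}{h}.$$
We set $r_c^{j,\pm}=0$ if $a_j\pm h\notin[0,1]$. The test class $\mathcal T$ consists of all functions
$$\tau(x,c,y)=g(x)\,\mathbb I[c\in A]\,r_c^{j,\pm}(y),\qquad g\in\mathcal G,\ A\subseteq\mathcal C,\ 0\le j\le k.$$
The tests with $j\ge1$ ask only that no neighboring grid point be better. This can hold exactly even on a coarse grid.

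> **Algorithm 1**
> 1. For $t=1,\dots,n$, form probability weights on $\mathcal T$ with rate $\eta=\sqrt{2\log|\mathcal T|/n}$:
> $$w_t(\tau)\propto\exp\Bigl(\eta\sum_{s<t}\mathbb E_{c\sim\pi_s(X_s)}\tau(X_s,c,Y_s)\Bigr).$$
> For each $x$, let $\pi_t(x)$ minimize $\max_y\sum_\tau w_t(\tau)\,\mathbb E_{c\sim\pi}\tau(x,c,y)$ over distributions $\pi$ on $\mathcal C$.
> 2. At a new point $x$, draw $t$ uniformly and $c=(a,v)\sim\pi_t(x)$. Report label $c$ and value $v$.

### 5.2 The Algorithm for General Spectra

Approximating a smooth $\varphi$ to accuracy $\varepsilon$ takes about $\varepsilon^{-1/2}$ kinks. We use fewer by applying a coarse approximation only occasionally, to merge cells. Let $K=K(\varepsilon)$. Let $\widetilde R$ and $\widetilde\psi_a$ be the risk and pseudo-outcome of the interpolant in Definition 3, which has at most $K-1$ kinks.

> **Algorithm 2.** Start with a constant label function $c$, and repeat:
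> 1. Set $Z=\psi_{Q_{c(X)}}(Y)$, where $Q_c$ is the empirical law of $Y$ in cell $c$. Set $f\equiv0$.
> 2. While some $g\in\mathcal G$ has $\sum_{c',v}|\widehat{\mathbb E}[(Z-v)\,g\,\mathbb I[c=c',f=v]]|>\varepsilon$, replace $f$ by $\widehat{\mathbb E}[Z\mid c,f,g]$, rounded to $\mathcal V$.
> 3. If some $g\in\mathcal G$ has $\widehat\Phi(c,f,g)<\widehat\Phi(c)-\varepsilon$, *refine* by setting $c\leftarrow(c,f,g)$. Otherwise stop, and report label $(c,f)$ and value $f$.
> 4. After every $2K+2$ refinements, *merge*: relabel each cell by a minimizer of $\widehat{\mathbb E}[\widetilde\psi_a(Y)\mid c]$ over vectors $a$ with coordinates in $\mathcal V/L$.
>
> Cells containing no data receive arbitrary grid values.

## 6 GUARANTEES FOR FINITE MIXTURES

**Theorem 1 (Upper Bound).** *If $R$ has $k$ tail levels, then Algorithm 1 yields*
$$n_\beta(\varepsilon,N)\lesssim\varepsilon^{-3-k/(1+\beta)}+\varepsilon^{-2}\log N.$$

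**Theorem 2 (Lower Bound).** *If $R$ has $k$ tail levels, $\varepsilon$ is small enough, and $N\ge\varepsilon^{-(k+1)}$, then*
$$n_\beta(\varepsilon,N)\gtrsim\varepsilon^{-3-k/(1+\beta)}.$$
*Moreover, on some instance every forecaster with $\operatorname{Err}(V)\le\varepsilon$ takes $\gtrsim\varepsilon^{-1-k/(1+\beta)}$ distinct values.*

The bounds match up to constants for polynomially many groups. For CVaR, the sample complexity is $\varepsilon^{-7/2}$ with bounded densities and $\varepsilon^{-4}$ without assumptions. The last statement shows that the labels in Remark 1 are needed: when $k\ge1$, forecasts confined to an $\varepsilon$-grid cannot always be multicalibrated, even if the distribution is known.

## 7 GUARANTEES FOR GENERAL SPECTRA

**Theorem 3 (General Spectra).** *There is an absolute constant $C$ such that, for every spectral risk measure,*
$$n_0(4\varepsilon,N)\le(6L/\varepsilon)^{CK(\varepsilon)}\log(2N).$$
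*This is attained by Algorithm 2. Conversely, if $N\ge K(\varepsilon)$, then*
$$n_0\bigl(\varepsilon/(1000L),N\bigr)\ge\tfrac12e^{(K(\varepsilon)-2)/16}.$$

Rescaling $\varepsilon$ changes $K$ by at most a constant factor. Hence, for small $\varepsilon$ and $1/\varepsilon\le N\le e^{1/\varepsilon}$,
$$K(\varepsilon)\lesssim1+\log n_0(\varepsilon,N)\lesssim K(\varepsilon)\log(1/\varepsilon).$$
The Gini risk can be estimated from $O(\varepsilon^{-2})$ samples, yet multicalibrating it takes $\exp(\widetilde\Theta(\varepsilon^{-1/3}))$.

Since $K$ can grow very slowly, Theorem 3 does not by itself locate the boundary of polynomial sample complexity. The next result does.

**Theorem 4 (Dichotomy).** *The quantity $n_0(\varepsilon,\lceil1/\varepsilon\rceil)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $R$ has finitely many tail levels.*

## 8 CONCLUDING REMARKS

Every spectral risk measure in Definition 2 can be multicalibrated, at a cost governed by the shape of its spectrum. Some gaps remain. Theorem 3 leaves a logarithmic factor in the exponent. The lower bounds in Theorems 3 and 4 concern unrestricted outcome distributions. We have also not optimized the dependence on the tail levels $\alpha_j$.

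## A PROOFS OF MAIN THEOREMS

All lower bounds use the following observation. If $g$ and $1-g$ belong to $\mathcal G$, then $\Phi(V)\le\mathbb EV+\operatorname{Err}(V)$ and $\Phi(V,g)\ge\mathbb EV-2\operatorname{Err}(V)$. Therefore
$$\Phi(V)-\Phi(V,g)\le3\operatorname{Err}(V).\tag{2}$$

### A.1 Proof of Theorem 1

**The tests are small.** Given any law of $Y$, choose a grid vector $a$ minimizing $\mathbb E\psi_a$, and the $v\in\mathcal V$ nearest to that minimum. Every residual of this cell has mean at most $\varepsilon$. The tests are affine in $y$ between grid points, so the game in Algorithm 1 is finite. By the minimax theorem, its value is at most $\varepsilon$.

The standard regret bound for exponential weights now gives
$$\max_\tau\sum_t\mathbb E_{c\sim\pi_t(X_t)}\tau(X_t,c,Y_t)\le n\varepsilon+\sqrt{2n\log|\mathcal T|}.$$
Replace each summand by its conditional mean given the past. By the Azuma–Hoeffding maximal inequality, this adds at most $\sqrt{2n\log|\mathcal T|}$ to the expected maximum. The average of these conditional means is the population mean of $\tau$ under the returned forecaster.

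Let $\mathbb I_c$ indicate that the label is $c$. Maximizing over $A\subseteq\mathcal C$ shows that the largest population mean is
$$T=\max_{g,j,\pm}\sum_c\bigl(\mathbb E[r_c^{j,\pm}(Y)\,g\,\mathbb I_c]\bigr)_+,\qquad\text{and so}\qquad\mathbb ET\le\varepsilon+2\sqrt{2\log|\mathcal T|/n}.$$

**Small tests imply calibration.** Fix $g$ and $c=(a,v)$, and let $Q$ be the law of $Y$ given this label and group. It is a mixture of conditional laws, so it satisfies Assumption 1.

Let $q_j$ minimize $\mathbb E_Q\ell_j(\cdot,Y)$. If $\beta>0$, then $S_Q(q_j)=\alpha_j$, so $|\alpha_j-S_Q(z)|\le3|z-q_j|^\beta$. The same bound is trivial if $\beta=0$. The grid point $a_j'$ nearest to $q_j$ therefore satisfies
$$\mathbb E_Q[\ell_j(a'_j,Y)-\ell_j(q_j,Y)]=\int_{q_j}^{a_j'}(\alpha_j-S_Q(z))\,dz\le3h^p\le3\varepsilon.$$
By convexity and $|a_j-a_j'|\le1$,
$$\mathbb E_Q[\ell_j(a_j,Y)-\ell_j(a_j',Y)]\le\sum_\pm(\mathbb E_Qr_c^{j,\pm})_+.$$
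Combining these bounds with (1) gives
$$|R(Q)-v|\le3L\varepsilon+L\sum_\pm(\mathbb E_Qr_c^{0,\pm})_++\sum_{j=1}^k\lambda_j\sum_\pm(\mathbb E_Qr_c^{j,\pm})_+.$$
Weighting by cell probabilities and summing gives $\operatorname{Err}\le3L\varepsilon+4LT$. Finally, $|\mathcal T|\le(2k+2)N2^{|\mathcal C|}$ and $|\mathcal C|\lesssim\varepsilon^{-1-k/p}$. Rescaling $\varepsilon$ proves the theorem. ∎

### A.2 Proof of Theorem 2

Set $\delta=10\varepsilon$, $h=(C_1\delta)^{1/p}$, and $\gamma=C_2\delta$. The constants $C_1,C_2\ge1$ are chosen in Step 4.

**Outcome laws.** Let $y_j=1-\alpha_j$. Let $\omega$ be one tenth of the smallest gap among $0,y_1,\dots,y_k,1$, and define the windows $W_j=[y_j-\omega,y_j+\omega]$. Given $q_j\in[y_j,y_j+\omega/2]$, set
$$F(y)=y_j+\omega\operatorname{sign}(y-q_j)\,|y-q_j|^\beta\qquad(y\in W_j),$$
taking the right-continuous version when $\beta=0$. Interpolate linearly elsewhere, with $F(0)=0$ and $F(1)=1$. The interpolating slopes lie in $[1,3/2]$. On the last linear segment, subtract $t\in[0,1/2]$ from the density on the left half and add $t$ on the right half. Call the resulting law $P_{q,t}$.

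Assumption 1 holds because, on $[0,1]$, increments of $F$ are at most $2|y-y'|+2k\omega|y-y'|^\beta$. On the last segment the density is at least $1/2$, so
$$\mathrm{KL}(P_{q,t}\,\|\,P_{q,t'})\le2(t-t')^2.$$
On that segment $\varphi(S)=LS$, so $R(P_{q,t})=R(P_{q,0})+c_0t$ for a constant $c_0>0$. Let $\rho(z)=|z|^p$ and $\mu_j=\lambda_j\omega/p$. Integrating $F-y_j$ from $q_j$ to $a_j$ gives
$$\mathbb E_{P_{q,t}}\psi_a=R(P_{q,t})+\sum_{j=1}^k\mu_j\rho(a_j-q_j)\qquad\text{for }a\in\textstyle\prod_jW_j.\tag{3}$$

**Contexts and groups.** For integers $i\ge0$, define the increasing function
$$u(i)=\sum_{s\ge0}(3/2)^s\lfloor i/2^s\rfloor\le4i.$$
Let $B_s(i)$ be the dyadic block of length $2^s$ containing $i$, and let $B_s'(i)=B_{s+1}(i)\setminus B_s(i)$ be its sibling. The siblings partition the indices other than $i$, and
$$|u(i')-u(i)|\ge(3/2)^s\qquad\text{whenever }i'\notin B_s(i).\tag{4}$$

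Let $m_0$ and $m_1$ be the largest powers of two with $8\gamma m_0\le1$ and $8hm_1\le\omega$. The context is uniform on the set $\mathcal X$ of tuples $x=(i_0,\dots,i_k)$ with $0\le i_0<m_0$ and $0\le i_j<m_1$. Given hidden bits $\theta\in\{0,1\}^{\mathcal X}$, the law of $Y\mid X=x$ is $P_{q,t}$ with
$$q_j=y_j+h\,u(i_j),\qquad t=\gamma\,\bigl(u(i_0)+\theta_x/2\bigr).$$
Write $R_x$ for its risk. View $x$ as a bit string, and let $\mathcal G$ consist of all affine functions of these bits over $\mathbb F_2$. Then $|\mathcal G|=2|\mathcal X|\le\varepsilon^{-(k+1)}$ and $|\mathcal X|\asymp\varepsilon^{-1-k/p}$.

**Step 1: Linearization.** Fix $\theta$ and a forecaster with $\operatorname{Err}(V)\le\delta$. Let $a^v$ minimize $\mathbb E_{P_v}\psi_a$. By convexity, we may take each $a_j^v$ in the convex hull of the possible values of $q_j$. For any $g:\mathcal X\to[0,1]$, define
$$H_v(g)=\sup_a\mathbb E\bigl[(\psi_{a^v}(Y)-\psi_a(Y))\,g(X)\,\mathbb I_v\bigr].$$
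This is nonnegative and convex in $g$. For $g\in\mathcal G$, (1) gives $\sum_v\bigl(H_v(g)+H_v(1-g)\bigr)=\Phi(V)-\Phi(V,g)$. By (2) and the triangle inequality,
$$\sum_vH_v(g)\le3\delta,\qquad\sum_v\bigl|\mathbb E[(\psi_{a^v}(Y)-v)\,g\,\mathbb I_v]\bigr|\le4\delta.\tag{5}$$

**Step 2: The forecast reveals the quantiles.** Fix $j\ge1$. Let $\iota_j(v)$ index the possible value of $q_j$ nearest to $a_j^v$. Fix a level $s$ with $2^s<m_1$, and abbreviate
$$D=h(3/2)^s,\qquad B=B_s(\iota_j(v)),\qquad B'=B'_s(\iota_j(v)).$$
By (4) and the choice of $\iota_j(v)$, we have $|a_j^v-q_j|\ge D/2$ whenever $i_j\notin B$. Moreover, $a_j^v-q_j$ has constant sign on $B'$.

Draw a uniformly random affine function $g$ of the bits that identify the level-$s$ block of $i_j$. Its values on any three distinct blocks are independent fair bits. For $z\in\{0,1\}$, the event $\{g(B)=0,\ g(B')=z\}$ thus has probability $1/4$. The conditional mean of $g$ on this event is
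$$g_v^z(x)=z\,\mathbb I[i_j\in B']+\tfrac12\,\mathbb I[i_j\notin B\cup B'].$$
Nonnegativity of $H_v$, Jensen's inequality, and (5) give $\sum_vH_v(g_v^z)\le12\delta$.

Put $\xi=(D/4)\sqrt{\delta/D^p}\le D/4$. Since $D\le\omega/8$, the points $a_j^v\pm\xi$ lie in $W_j$. At distance at least $D/4$ from the origin, $\rho''\le8D^{\beta-1}$. Hence, on the support of $g_v^z$,
$$\rho(a_j^v\pm\xi-q_j)-\rho(a_j^v-q_j)\le\pm\xi\rho'(a_j^v-q_j)+4\xi^2D^{\beta-1}.$$
In the supremum defining $H_v$, shift coordinate $j$ by $\pm\xi$, choosing the better sign for each $v$. By (3),
$$\sum_v\bigl|\mathbb E[\rho'(a_j^v-q_j)\,g_v^z\,\mathbb I_v]\bigr|\le\frac{12\delta}{\mu_j\xi}+4\xi D^{\beta-1}\lesssim D^\beta\sqrt{\delta/D^p}.$$

Now $g_v^1-g_v^0=\mathbb I[i_j\in B']$. On $B'$, the derivative has constant sign and magnitude at least $D^\beta/2$. It follows that $\mathbb P\bigl(i_j\in B_s'(\iota_j(V))\bigr)\lesssim\sqrt{\delta/D^p}$.

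Define the row $\mathcal X_v=\{x:i_j=\iota_j(v)\text{ for all }j\ge1\}$. Summing the geometric series over $s$, and then summing over $j$, gives
$$\mathbb P(X\notin\mathcal X_V)\lesssim C_1^{-1/2},\tag{6}$$
with a constant independent of $C_1$ and $C_2$.

**Step 3: The forecast reveals the context.** On $\mathcal X_v$, (3) gives $\mathbb E[\psi_{a^v}(Y)-v\mid X=x]=R_x-v'$, where
$$v'=v-\sum_j\mu_j\rho(a_j^v-q_j)$$
is constant along the row.

Suppose the subcubes $A_v\subseteq\mathcal X_v$ all fix the same bit positions. The indicator of $A_v$ is the uniform average of the characters $(-1)^{\langle\sigma,x\rangle}$ supported on those positions, with signs that depend on $v$. Each character is a difference of two groups. Thus (5) implies
$$\sum_v\bigl|\mathbb E[(R_X-v')\,\mathbb I[X\in A_v]\,\mathbb I_v]\bigr|\le8\delta.\tag{7}$$

Let $x(v)\in\mathcal X_v$ have risk nearest to $v'$. Along the row, $R_x$ increases with $i_0$. If $i_0$ lies in the level-$s$ sibling of the corresponding index of $x(v)$, then (4) gives $|R_x-R_{x(v)}|\ge c_0\gamma(3/2)^s/2$. On that sibling, $R_x-v'$ therefore has constant sign and magnitude at least $c_0\gamma(3/2)^s/4$. Applying (7) to the siblings at each level, and then to the singletons $\{x(v)\}$, gives
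$$\mathbb P\bigl(X\in\mathcal X_V,\ X\ne x(V)\bigr)\le\frac{96}{c_0C_2},\qquad\mathbb E\bigl[|R_X-V'|\,\mathbb I[X=x(V)]\bigr]\le8\delta.\tag{8}$$

**Step 4: The forecast reveals the hidden bit.** When $X\in\mathcal X_V$, the distance $|a_j^V-q_j|$ is at most half the sum of the grid gaps adjacent to $q_j$. Because $i_j$ is uniform, this bound has mean at most $4h$. By Markov's inequality, outside an event of probability $0.01$, $X\in\mathcal X_V$ implies
$$|V-V'|\le\sum_j\mu_j(400kh)^p\lesssim C_1\delta.$$
Choose $C_1$ large, and then $C_2$ large. By (6), (8), and Markov's inequality,
$$\mathbb P\bigl(X=x(V)\text{ and }|V-R_X|<c_0\gamma/4\bigr)\ge0.9.$$
In particular, $V$ takes at least $0.9|\mathcal X|$ values, which proves the second claim.

The two candidate values of $R_x$ differ by $c_0\gamma/2$, so we may guess $\theta_X$ by choosing the one nearer to $V$. A learner with $\mathbb E\operatorname{Err}\le\varepsilon$ has error at most $\delta$ with probability at least $0.9$. Its guess is then correct with probability at least $0.81$, for every $\theta$.

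On the other hand, flipping $\theta_x$ changes the law of the sample by KL divergence at most $n\gamma^2/(2|\mathcal X|)$. By Pinsker's inequality, the success probability under uniform $\theta$ is at most $\frac12+\frac14\sqrt{n\gamma^2/|\mathcal X|}$. Hence $n\ge|\mathcal X|/\gamma^2\asymp\varepsilon^{-3-k/p}$. ∎

### A.3 Proof of the Upper Bound in Theorem 3

**Termination.** Consider an update in step 2, and let $f'$ be the conditional mean before rounding. Then $\widehat{\mathbb E}(f'-f)^2\ge(\widehat{\mathbb E}|f'-f|)^2>\varepsilon^2$. Rounding adds at most $\varepsilon^2/4$ to the squared loss. Thus $\widehat{\mathbb E}(Z-f)^2$ falls by at least $3\varepsilon^2/4$, and each run of step 2 makes at most $4L^2/(3\varepsilon^2)$ updates.

Next, $\widetilde R\le R\le\widetilde R+K\varepsilon$, and restricting $a$ to the grid raises $\min_a\mathbb E\widetilde\psi_a$ by at most $\varepsilon$. If a merge replaces $c$ by $a(c)$, then (1) gives
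$$\widehat\Phi(a(c))\le\widehat{\mathbb E}\,\widetilde\psi_{a(c)}(Y)+K\varepsilon\le\widehat\Phi(c)+(K+1)\varepsilon.$$
Each refinement lowers $\widehat\Phi$ by more than $\varepsilon$. After $s$ refinements and the intervening merges, the net decrease is therefore at least $s\varepsilon/2$. Since $\widehat\Phi\in[0,1]$, there are at most $2/\varepsilon$ refinements.

**Empirical error.** Fix $g$ at termination. By (1), in each cell of $(c,f,g)$, the empirical mean of $Z$ is at least the empirical risk. The weighted sum of these differences is
$$\widehat{\mathbb E}Z-\widehat\Phi(c,f,g)=\widehat\Phi(c)-\widehat\Phi(c,f,g)\le\varepsilon.$$
Together with the stopping rule of step 2, this bounds the empirical multicalibration error by $2\varepsilon$.

**Generalization.** A merge leaves at most $\Gamma^{K-1}$ labels, and each refinement multiplies their number by at most $2\Gamma$. The algorithm thus never uses more than
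$$W=(2\Gamma)^{3K+1}\le(6L/\varepsilon)^{3K+1}$$
states. Its label function is computed in at most $\Lambda=\lceil15L^2/\varepsilon^3\rceil$ layers. Each layer maps the current state and one bit $g(x)$ to a new state. The label function therefore belongs to a fixed class of size at most $(NW^{2W})^\Lambda$.

Fix a function in this class and a group $g$, and define
$$\Delta=\sum_c\Bigl(\bigl|(\widehat{\mathbb E}-\mathbb E)[g\,\mathbb I_c]\bigr|+\int_0^1\bigl|(\widehat{\mathbb E}-\mathbb E)[g\,\mathbb I_c\,\mathbb I[Y>z]]\bigr|\,dz\Bigr).$$
The map $(m,s)\mapsto m\varphi(s/m)$ is a minimum of linear maps with coefficients in $[0,1]\times[0,L]$. For any assignment of values in $[0,L]$ to the labels, the empirical and population errors on $g$ consequently differ by at most $L\Delta$.

Cauchy–Schwarz gives $\mathbb E\Delta\le2\sqrt{W/n}$, and changing one observation changes $\Delta$ by at most $4/n$. McDiarmid's moment generating function bound then yields
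$$\mathbb E\max\Delta\le2\sqrt{W/n}+\sqrt{8\bigl((\Lambda+1)\log N+2\Lambda W\log W\bigr)/n},$$
where the maximum is over the class and the groups. This is at most $\varepsilon/L$ at the stated sample size. Making the values distinct costs less than another $\varepsilon$. ∎

### A.4 Proofs of the Lower Bound in Theorem 3 and of Theorem 4

The *chord error* of an interval is the largest amount by which $\varphi$ exceeds its chord on that interval.

**Lemma 1.** *Suppose $[0,1]$ contains $2m$ intervals with disjoint interiors, each with chord error at least $\kappa>0$. Let $\mathcal X\subseteq\{0,1\}^{m\times b}$ consist of matrices with nonincreasing rows and pairwise Hamming distance at least $d$, where $0<d\le mb$. There are $2mb+1$ groups such that every learner with $n\le|\mathcal X|/2$ samples has, under some distribution,*
$$\mathbb E\operatorname{Err}(V)\ge\frac{\kappa d}{400L(mb)^2}.$$

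*Proof.* Let $\varphi(s_*)=1/2$. At least $m$ of the intervals, say $I_1,\dots,I_m$, lie on one side of $s_*$. Let $I_0$ be the whole other side, so $\varphi$ rises by $1/2$ across $I_0$.

Order these $m+1$ intervals from highest to lowest, and assign them consecutive half-open windows of $[0,1)$. The window of $I_0$ has length $1/2$. Every other window has length $1/(2m)$ and is cut into $b$ equal pieces.

Let $X$ be uniform on $\mathcal X$, and fix $\theta\in\{0,1\}^{\mathcal X}$. On piece $i$ of window $j$, the survival function of $Y\mid X=x$ equals the upper endpoint of $I_j$ if $x_{ji}=1$, and the lower endpoint otherwise. On window $0$, the bit $\theta_x$ selects an endpoint of $I_0$ in the same way. This function is nonincreasing, so it defines a law. Flipping $\theta_x$ changes its risk $R_x$ by $1/4$. The groups are the coordinates $x_{ji}$, their complements, and the constant $1$.

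Write $\delta=\operatorname{Err}(V)$. Fix a coordinate $(j,i)$, and let $\pi_v=\mathbb P(X_{ji}=1\mid V=v)$. The difference $\Phi(V)-\Phi(V,X_{ji})$ is an integral over $z$ of nonnegative Jensen gaps. On piece $(j,i)$, concavity shows that cell $v$ has gap at least $\kappa\min(\pi_v,1-\pi_v)$. The piece has length $1/(2mb)$, so (2) gives
$$\mathbb E\min(\pi_V,1-\pi_V)\le6mb\,\delta/\kappa.$$

Let $M(v)$ be the coordinatewise majority of $X$ given $V=v$, and let $x(v)\in\mathcal X$ be nearest to $M(v)$. The expected Hamming distance from $X$ to $M(V)$ is at most $6(mb)^2\delta/\kappa$. If $X\ne x(V)$, that distance is at least $d/2$. Hence
$$\zeta:=\mathbb P(X\ne x(V))\le\frac{12(mb)^2\delta}{\kappa d}.$$
Since $\varphi$ is $L$-Lipschitz, $|R(P_v)-R_{x(v)}|\le L\,\mathbb P(X\ne x(v)\mid V=v)$. Therefore
$$\mathbb E|V-R_X|\le\delta+L\zeta+\zeta\le\frac{25L(mb)^2\delta}{\kappa d}.$$

Now draw $\theta$ uniformly. With probability at least $1/2$, a fresh context is absent from the sample. Its hidden bit is then independent of the forecast, so the expected absolute error there is at least $1/8$. Averaging over $\theta$ and the sample gives $\mathbb E|V-R_X|\ge1/16$, which proves the lemma. ∎

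**Lower bound in Theorem 3.** The claim is trivial if $K=K(\varepsilon)\le2$. Otherwise, set $\kappa=(K-1)\varepsilon$. Starting from $0$, build consecutive intervals, extending each until its chord error equals $\kappa$ or it reaches $1$. By the minimality of $K$, the first $K-1$ intervals do not reach $1$. Each therefore has chord error $\kappa$.

Take $m=\lfloor(K-1)/2\rfloor$ and $b=1$, so that $\kappa\ge2m\varepsilon$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of $\{0,1\}^m$. Greedy packing thus gives $|\mathcal X|\ge e^{m/8}\ge e^{(K-2)/16}$ with $d=m/4$. Lemma 1 uses $2m+1\le K$ groups and forces expected error at least $\varepsilon/(800L)$ whenever $n\le|\mathcal X|/2$. ∎

**Theorem 4.** Sufficiency is Theorem 1. Conversely, suppose $\varphi$ does not consist of finitely many linear pieces. Then the measure $-\varphi''$ has infinite support in $(0,1)$. For every fixed $m$, there are consequently $2m$ disjoint intervals with positive chord error.

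Apply Lemma 1 with $d=1$ to all $(b+1)^m$ matrices with nonincreasing rows. Take $b=\lfloor c_m\varepsilon^{-1/2}\rfloor$, where $c_m>0$ is small enough that the lemma's bound exceeds $\varepsilon$. For small $\varepsilon$, there are $2mb+1\le1/\varepsilon$ groups, and so
$$n_0(\varepsilon,\lceil1/\varepsilon\rceil)\ge\tfrac12c_m^m\,\varepsilon^{-m/2}.$$
Since $m$ is arbitrary, no polynomial bound holds. ∎

## B APPLICATIONS OF THEOREM 3

### B.1 Rates for Smooth Spectra

The function $s-\varphi'(s)/L$ is increasing and varies by at most $2$. Partition $[0,1]$ into at most $m$ intervals such that it varies by at most $2/m$ on the interior of each. If such an interval has length $l$ and slope variation $\sigma$, then $l+\sigma/L\le2/m$. Its chord error is at most $l\sigma\le L/m^2$. Thus $K(\varepsilon)\le\lceil(L/\varepsilon)^{1/3}\rceil$ for every spectrum.

Conversely, suppose $\varphi''\le-c<0$ on an interval of length $l$. Any partition into at most $m$ intervals has a piece that overlaps it in length at least $l/m$. That piece has chord error at least $cl^2/(8m^2)$. Hence $K(\varepsilon)\asymp\varepsilon^{-1/3}$, which covers both spectra in Example 3.

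### B.2 Simultaneous Calibration of Lipschitz Functionals

**Corollary 1.** *Using $\exp(O(\varepsilon^{-2/3}\log(1/\varepsilon)))\log(2N)$ samples, one can learn labels $V$ and laws $\widehat P_v$ such that*
$$\mathbb E\max_{g\in\mathcal G}\sum_v\mathbb P(V=v,\,g(X)=1)\,W_1(P_{v,g},\widehat P_v)=O(\varepsilon),$$
*where $W_1$ is the Wasserstein distance. The same labels therefore multicalibrate every $W_1$-Lipschitz functional, spectral or not.*

*Proof.* Close $\mathcal G$ under complements, and run Algorithm 2 for the Gini risk at accuracy $\varepsilon^2$. For this risk,
$$\Phi(V)-\Phi(V,g)=\mathbb E\,\|S_{Y\mid V,g}-S_{Y\mid V}\|_{L_2}^2.$$
Since $W_1$ is the $L_1$ distance between survival functions, (2) and Cauchy–Schwarz prove the claim with $P_v$ in place of $\widehat P_v$.

Let $\widehat P_v$ be the empirical law of the $n_v$ points with label $v$ in a fresh sample of size $n$, chosen arbitrarily if $n_v=0$. Then
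$$\mathbb E\,W_1(P_v,\widehat P_v)\le\mathbb E(1+n_v)^{-1/2}\le\bigl(n\,\mathbb P(V=v)\bigr)^{-1/2}.$$
There are at most $W$ labels, with $W$ as in Appendix A.3 at accuracy $\varepsilon^2$. The weighted sum of these errors is therefore at most $\sqrt{W/n}$, which is $O(\varepsilon)$ at the stated sample size. ∎
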